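# How rare is the curse of dimensionality for average derivatives?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ theory for the average derivative of a regression function on $\mathbb R^d$ asks for a number of derivatives that grows with $d$. We show that this requirement comes from a null set of configurations, and we measure that set. Let the regressors have a bounded, compactly supported density whose score has a moment of order above two, and let the regression function have Sobolev smoothness $\alpha>1$. One estimator, which knows neither function, is root-$n$ efficient for almost every translate of the density, in every dimension. For $1<\alpha<1+d/2$ the exceptional translations have Hausdorff dimension at most $d+2-2\alpha$, and no estimator achieves a smaller bound over this class. At $\alpha=1$ every estimator fails, for some pair of functions, at almost every translate. An analogous upper bound holds for the mean of a response that is missing at random.

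## 1. Average derivatives and the number of regressors

Let $Y$ be a response, $X\in\mathbb R^d$ a vector of regressors with density $f$, and $m(x)=\mathrm E(Y|X=x)$. The average derivative

$$\delta=\mathrm E\,m'(X),\tag{1.1}$$

where $m'$ is the gradient, summarizes the marginal effects of the regressors. In an index model for discrete choice it is proportional to the index coefficients [Härdle and Stoker (1989), Powell, Stock, and Stoker (1989)]. Write $s=-f'/f$ and $\sigma^2(x)=\operatorname{var}(Y|X=x)$. The efficiency bound for average derivative estimation (ADE) is

$$\Sigma=\operatorname{var}(m'(X))+\mathrm E\big(\sigma^2(X)s(X)s(X)^T\big)\tag{1.2}$$

[Newey and Stoker (1993)]. It involves one derivative of $m$ and one of $f$, whatever the dimension.

The conditions for attaining such a bound are much stronger. Härdle and Tsybakov (1993) studied the density-weighted form of (1.1), estimated with a kernel of order $k$ and bandwidth $h$. They found that the leading terms of the mean squared error are

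$$Q_1n^{-1}+Q_2n^{-2}h^{-d-2}+Q_3h^{2k}.\tag{1.3}$$

The first term can dominate only if $k>(d+2)/2$, and they assume $k+1$ derivatives of both functions. Later work reduced the bias and refined the distribution theory [Newey, Hsieh, and Robins (2004), Cattaneo, Crump, and Jansson (2013, 2014), Cattaneo, Farrell, Jansson, and Masini (2023)]. The smoothness used for the root-$n$ rate still grows with $d$. Hirshberg and Wager (2021) need no smoothness of $s$, but they impose Donsker conditions, which for Sobolev balls amount to more than $1+d/2$ derivatives of $m$. For related functionals, lower bounds show that dependence on $d$ is unavoidable in the worst case [Birgé and Massart (1995), Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009), Aronow and Lopatto (2026)].

We ask how common the bad cases are. Fix any $m$ and $f$, and translate the distribution of the regressors by a vector $a$. The same $a$ applies to all observations, so neither function becomes smoother. For which $a$ can the efficiency bound be attained?

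When $m$ has Sobolev smoothness $\alpha$ and $f$ satisfies the score condition (A1) below, the answer is as follows.

| Smoothness | Exceptional translations, for the best estimator and the worst pair $(f,m)$ |
|---|---|
| $\alpha=1$ | almost all $a$ |
| $1<\alpha<1+d/2$ | a null set, of Hausdorff dimension $d+2-2\alpha$ |
| $\alpha>1+d/2$ | none |

Thus the threshold for efficiency at almost every location is one derivative, in every dimension. The further $d/2$ derivatives serve to remove a null set.

Several ingredients come from earlier work. Our estimator trades the size of a set of weights against their largest imbalance, as in Zubizarreta (2015) and Athey, Imbens, and Wager (2018). The proof that the weights approach $s$ follows the idea of Hirshberg and Wager (2021), and the last line of the table is in substance theirs. Averaging an error over translations is familiar in numerical integration [Cranley and Patterson (1976)], and slightly perturbing a worst case is the idea of smoothed analysis [Spielman and Teng (2004)]. Ritov, Bickel, Gamst, and Kleijn (2014) observe that independent priors on two nuisance functions neglect the configurations that produce bias. Here both functions are arbitrary and only $d$ numbers are varied.

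Bounds on the dimension of exceptional sets go back to Beurling (1940); see also Barceló, Bennett, Carbery, and Rogers (2011). Our lower bound combines the multiscale mixtures of Ritov and Bickel (1990) with a standard lattice Cantor set [Falconer (1990, ch. 4)]. To our knowledge, the first two lines of the table are new.

Section 2 defines the estimator and states the results. Section 3 proves the upper bounds and section 4 the lower bounds. The lemmas are collected in the appendix.

## 2. The sensitivity of ADE to location

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with

$$X_i=Z_i+a,\qquad Y_i=m(X_i)+\varepsilon_i,\qquad \mathrm E(\varepsilon_i|X_i)=0.\tag{2.1}$$

From now on $f$ is the density of $Z_i$. None of $f$, $m$, $a$ is known. The target is $\delta(a)=\mathrm E\,m'(Z+a)$, and $\Sigma(a)$ denotes the bound (1.2) for this distribution.

Put $e_\xi(x)=\exp(\sqrt{-1}\,\xi^Tx)$ and $\langle\xi\rangle=1+|\xi|$. Fix a coordinate and let $\partial$ be the corresponding partial derivative. For real weights $w=(w_1,\dots,w_n)$ define

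$$\Phi_w(\xi)=\frac1n\sum_{i=1}^n\big[w_ie_\xi(X_i)-\partial e_\xi(X_i)\big].\tag{2.2}$$

This is the error that the weights make in reproducing the sample average derivative of one wave. We compare it with the tolerance

$$\Delta_n(\xi)=\frac{\log n}{\sqrt n}\,\langle\xi\rangle\min\Big(1,\frac{\langle\xi\rangle}{\Lambda_n}\Big),\tag{2.3}$$

where $\Lambda_n$ is specified in (A4). With $\|w\|_n^2=n^{-1}\sum_i w_i^2$, we minimize

$$\mathcal C_n(w)=\|w\|_n^2+\sup_{|\xi|\le\sqrt n}\frac{|\Phi_w(\xi)|^2}{\Delta_n(\xi)^2}.\tag{2.4}$$

The criterion is continuous, coercive and strictly convex, so the minimizer is unique and measurable. Solving the problem for each coordinate gives vectors $\hat w_i\in\mathbb R^d$. Set

$$\tilde\delta_n=\frac1n\sum_{i=1}^n\hat w_iY_i,\qquad \hat\delta_n=\tilde\delta_{N(n)},\tag{2.5}$$

where $N(n)$ is the largest of the numbers $n_k=\lceil\exp\sqrt k\,\rceil$ not exceeding $n$. Since $N(n)/n\to1$, the estimator $\hat\delta_n$ omits a vanishing fraction of the sample. This allows us to control all sample sizes at once.

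A translation of the regressors leaves $|\Phi_w|$ unchanged. Hence the weights depend only on $Z_1,\dots,Z_n$. Given the regressors, the bias of $\tilde\delta_n$ relative to the sample average derivative is

$$B_n(a)=\frac1n\sum_{i=1}^n\big[\hat w_i\,m(Z_i+a)-m'(Z_i+a)\big].\tag{2.6}$$

Let $H^\alpha$ be the Sobolev space with norm $\|m\|_\alpha^2=\int\langle\xi\rangle^{2\alpha}|\mathcal Fm(\xi)|^2\,\mathrm d\xi$, where $\mathcal F$ is the Fourier transform. We use the following assumptions.

(A1) The density $f$ is bounded, compactly supported and weakly differentiable on $\mathbb R^d$. The score $s=-f'/f$, set to zero where $f=0$, satisfies $\int|s|^qf<\infty$ for some $q>2$.

(A2) The function $m$ belongs locally to $H^\alpha$.

(A3) The conditional variance $\sigma^2$ is locally bounded.

(A4) For all large $n$, $\exp\sqrt{\log n}\le\Lambda_n\le n^{c_0}$, where $c_0=(q-2)/(16q(d+1))$.

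The choice $\Lambda_n=\exp\sqrt{\log n}$ always satisfies (A4). Below, $\dim$ denotes Hausdorff dimension.

**Theorem 1.** *Let (A1)–(A4) hold with $\alpha>1$.*

*(i) There is a Borel set $\mathcal E\subset\mathbb R^d$, depending only on $f$, $m$ and $(\Lambda_n)$, such that for every $a\notin\mathcal E$,*

$$\sqrt n\big(\hat\delta_n-\delta(a)\big)=\frac1{\sqrt n}\sum_{i=1}^n\big[m'(X_i)-\delta(a)+s(Z_i)\varepsilon_i\big]+\mathrm o_p(1).\tag{2.7}$$

*In particular the limit distribution is $\mathrm N(0,\Sigma(a))$. If $\alpha\le1+d/2$, then*

$$\dim\mathcal E\le d+2-2\alpha<d.$$

*If $\alpha>1+d/2$, then $\mathcal E$ is empty.*

*(ii) Let $\gamma=\min(\alpha-1,1)$. There are events $\Omega_n$, determined by $Z_1,\dots,Z_n$ and with probability tending to one, such that for all large $n$ and all $m\in H^\alpha$,*

$$\int_{\mathbb R^d}n\,\mathrm E\big(|B_n(a)|^21_{\Omega_n}\big)\,\mathrm da\le C(\log n)^2\Lambda_n^{-2\gamma}\|m\|_\alpha^2.\tag{2.8}$$

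*The constant $C$ depends only on $f$ and $d$.*

**Theorem 2.** *Let $T_n$ be any sequence of estimators of the first coordinate $\delta_1(a)$.*

*(i) Let $1<\alpha<1+d/2$. There are a continuously differentiable density satisfying (A1), a binary response whose regression function satisfies (A2), and sample sizes $N_k\to\infty$, such that*

$$\sqrt{N_k}\,\big|T_{N_k}-\delta_1(a)\big|\to\infty\quad\text{in probability}\tag{2.9}$$

*for all $a$ in a set of Hausdorff dimension at least $d+2-2\alpha$.*

*(ii) There are a continuously differentiable density satisfying (A1), a binary response with continuously differentiable regression function, and sample sizes $N_k\to\infty$, such that (2.9) holds for Lebesgue almost every $a\in\mathbb R^d$.*

So neither the dimension bound nor the condition $\alpha>1$ can be improved, even if one gives up efficiency and asks only for the root-$n$ rate. Sharpness refers to the class (A1). We do not determine how far extra smoothness of $f$ can shrink the exceptional set.

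*Uniformity.* Part (i) of Theorem 1 concerns a fixed $m$, while (2.8) is uniform over Sobolev balls. Suppose $m$ is chosen from such a ball, differently for each $n$, and the location is then drawn uniformly from a ball of radius $\rho_n$. By (2.8), $B_n(a)=\mathrm o_p(n^{-1/2})$ whenever $\rho_n^{-d}(\log n)^2\Lambda_n^{-2\gamma}\to0$. A perturbation of vanishing size therefore suffices. The theorem does not certify any particular location. If $f$ and $m$ share their fine structure for a substantive reason, the true location may be exceptional.

*Comparison with kernel smoothing.* The following explains the form of (2.4) and is not used in the proofs. A kernel estimator discards the frequencies of $f$ above $1/h$. One such wave shared by $f$ and $m$ produces a bias that oscillates in $a$ without becoming small. Criterion (2.4) controls each frequency separately. A large bias then requires many frequencies to be in phase, which happens for few $a$. The weights involve no estimated denominator and no trimming.

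*Density weighting.* Theorem 1 is stated for the unweighted derivative for a reason. If $m(x)=x_1$, the first coordinate of the density-weighted derivative is $\int f^2$ at every location. Over Lipschitz densities this cannot be estimated faster than $n^{-4/(4+d)}$ when $d\ge5$ [Birgé and Massart (1995)], and a translation does not help. The weighting that makes (1.3) tractable thus brings a dimension effect of its own.

*Confidence intervals.* Split the sample into a fixed number $b\ge2$ of equal parts and compute $\hat\delta$ on each. By (2.7), for $a\notin\mathcal E$, the Student interval with $b-1$ degrees of freedom has asymptotically exact coverage for any coordinate with positive limiting variance.

*Missing responses.* The method also applies to the problem that Robins and Ritov (1997) used to exhibit the curse of dimensionality. Let $X=Z+a$, and let $Y$ be observed only when an indicator $D$ equals one. Suppose that $\Pr(D=1|Z)=\pi(Z)$ and $\mathrm E(Y|X,D=1)=m(X)$. The target is $\theta(a)=\mathrm E\,m(X)$.

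Define $\hat\theta_n$ by (2.2)–(2.5) with four changes. Require $w_i=0$ when $D_i=0$, and replace $\partial e_\xi$ by $e_\xi$. Omit the first factor $\langle\xi\rangle$ in (2.3), and take the supremum over $|\xi|\le R_n=\exp((\log n)^{3/2})$.

**Theorem 3.** *Let $Z$ have a bounded, compactly supported density, and let $\mathrm E\,\pi(Z)^{1-q}<\infty$ for some $q>2$. Assume (A2) with $\alpha>0$, (A3) for the observed responses, and (A4). Then*

$$\sqrt n\big(\hat\theta_n-\theta(a)\big)=\frac1{\sqrt n}\sum_{i=1}^n\Big[m(X_i)-\theta(a)+\frac{D_i}{\pi(Z_i)}\big(Y_i-m(X_i)\big)\Big]+\mathrm o_p(1)$$

*for all $a$ outside a Borel set. This set has dimension at most $d-2\alpha$ if $\alpha\le d/2$, and is empty if $\alpha>d/2$.*

The summand is the efficient influence function. No smoothness of $\pi$ or of the density is assumed.

## 3. Proofs of Theorems 1 and 3

We treat one coordinate, so $s$, $\hat w_i$, $\delta$ and $B_n$ are scalars. The vector statements follow by taking the union of the exceptional sets and the intersection of the events $\Omega_n$. We compute $\Phi_w$ from the $Z_i$, and consider only $n$ large enough for the inequalities in (A4).

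Lemma 3 gives $\|\hat w-s\|_n\to0$ in probability. It also gives events $\Omega_n$, with probability tending to one, such that

$$n\,\mathrm E\big(|\Phi_{\hat w}(\xi)|^21_{\Omega_n}\big)\le C(\log n)^2\Lambda_n^{-2\gamma}\langle\xi\rangle^{2+2\gamma},\qquad \xi\in\mathbb R^d,\quad 0<\gamma\le1.\tag{3.1}$$

Let $m\in H^\alpha$. As a function of $a$, the bias (2.6) has Fourier transform

$$\mathcal FB_n=\Phi_{\hat w}\,\mathcal Fm.\tag{3.2}$$

Plancherel's identity and (3.1) give (2.8).

We turn to part (i). For $a$ in a fixed ball, the regressors stay in a fixed compact set. After multiplying $m$ by a smooth cutoff, we may assume $m\in H^\alpha$. A countable union over balls preserves the bound on the dimension.

Let $m_j$, $j\ge0$, be the part of $m$ with frequencies $2^j\le\langle\xi\rangle<2^{j+1}$. Define $B_{n,j}$ by (2.6) with $m_j$ in place of $m$. Since $\alpha>1$, the $L_2$ norms of $m_j$ and $\partial m_j$ are summable. Hence $\sum m_j=m$ and $\sum\partial m_j=\partial m$ almost everywhere. Because $Z$ has a density, for every fixed $a$ we have $B_n(a)=\sum_jB_{n,j}(a)$ almost surely. Put

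$$\beta_{kj}(a)=\sqrt{n_k}\,\mathrm E\big(|B_{n_k,j}(a)|1_{\Omega_{n_k}}\big),\qquad \mathcal E=\Big\{a:\sum_{k,j}\beta_{kj}(a)=\infty\Big\}.$$

The functions $\beta_{kj}$ are continuous, so $\mathcal E$ is a Borel set. By Markov's inequality,

$$\sqrt{n_k}\,B_{n_k}(a)\to0\quad\text{in probability},\qquad a\notin\mathcal E.\tag{3.3}$$

To bound the size of $\mathcal E$, take $t\in[0,d]$ with $t>d+2-2\alpha$. Let $\nu$ be a probability measure such that

$$\nu\{a:|a-x|\le r\}\le Cr^t\qquad\text{for all }x\in\mathbb R^d,\ r>0.\tag{3.4}$$

Choose $\gamma\in(0,1]$ with $\gamma<\alpha-1-(d-t)/2$. The Cauchy–Schwarz inequality, Lemma 4, (3.1) and (3.2) yield

$$\begin{aligned}\int\beta_{kj}\,\mathrm d\nu&\le C2^{j(d-t)/2}\Big(\int|\mathcal Fm_j(\xi)|^2\,n_k\mathrm E\big(|\Phi_{\hat w}(\xi)|^21_{\Omega_{n_k}}\big)\,\mathrm d\xi\Big)^{1/2}\\&\le C\|m\|_\alpha\,2^{j[(d-t)/2+1+\gamma-\alpha]}\,\Lambda_{n_k}^{-\gamma}\log n_k.\end{aligned}\tag{3.5}$$

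The exponent in square brackets is negative. Also $\Lambda_{n_k}^{-\gamma}\log n_k\le2\sqrt k\exp(-\gamma k^{1/4})$. The bound (3.5) is therefore summable in $j$ and $k$, and $\nu(\mathcal E)=0$.

Frostman's lemma says that a Borel set of dimension greater than $t>0$ carries a probability measure satisfying (3.4) [Mattila (1995, theorem 8.8)]. It follows that $\dim\mathcal E\le d+2-2\alpha$ when $\alpha\le1+d/2$. When $\alpha>1+d/2$, take $t=0$ and let $\nu$ be any point mass. This shows that $\mathcal E$ is empty.

Finally, write

$$\tilde\delta_n-\delta(a)=\frac1n\sum_{i=1}^n\big[\partial m(X_i)-\delta(a)+s(Z_i)\varepsilon_i\big]+\frac1n\sum_{i=1}^n\big(\hat w_i-s(Z_i)\big)\varepsilon_i+B_n(a).\tag{3.6}$$

The summands of the first term are centred and have finite variance by (A1)–(A3). Given the regressors, the second term has mean zero and variance at most $C\|\hat w-s\|_n^2/n$, so it is $\mathrm o_p(n^{-1/2})$. Together with (3.3), this proves (2.7) along the sequence $n_k$. The difference between the first terms of (3.6) at sample sizes $N(n)$ and $n$ has variance $\mathrm O(1/N(n)-1/n)=\mathrm o(1/n)$. Theorem 1 follows.

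For Theorem 3, put $s=D/\pi(Z)$ and replace $\partial$ by the identity. Lemma 3 now gives (3.1) with $\langle\xi\rangle^{2\gamma}$ in place of $\langle\xi\rangle^{2+2\gamma}$, and with $C$ depending on $\gamma$. The norms of the $m_j$ are summable since $\alpha>0$. The bracket in (3.5) becomes $(d-t)/2+\gamma-\alpha$, which is negative for small $\gamma$ whenever $t>d-2\alpha$. Decomposition (3.6) holds with $\theta(a)$ in place of $\delta(a)$, and we condition on the pairs $(Z_i,D_i)$ to bound its second term. The remaining steps are unchanged.

## 4. Proof of Theorem 2

We prove both parts together, with $\alpha=1$ in case (ii). Here $\partial=\partial/\partial x_1$.

Let $f_0$ be the density of the sum of five independent vectors uniform on $[0,1]^d$. Its integer translates sum to one. Its one-dimensional factors vanish to order four at their endpoints, so it satisfies (A1) with $q=4$.

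Let $p$ and $m$ be continuously differentiable and periodic with period one in each coordinate. Suppose that $1/2\le p\le3/2$, $|m|\le1/2$ and $\int p=1$, where integrals of periodic functions are over the unit cube. Take $f=f_0p$, and let $Y\in\{-1,1\}$ have conditional mean $m(X)$. Then (A1) and (A3) hold, $Z$ modulo one has density $p$, and

$$\delta_1(a)=\int p(z)\,\partial m(z+a)\,\mathrm dz.\tag{4.1}$$

For given $a$, the integer part of $Z$ carries no further information on $(p,m)$. We may thus compute distances between distributions on the torus.

We draw the two functions at random,

$$p=1+\sum_{k\ge1}u_k,\qquad m=\sum_{k\ge1}v_k,$$

with independent levels $(u_k,v_k)$. Level $k$ has amplitude $\kappa=2^{-k-1}$ and scale $h=h_k$, a negative power of two to be chosen later. Dropping the index $k$, put

$$U=\kappa h,\qquad V=\kappa h^\alpha,\qquad N=\lceil\kappa^{-6}h^{-2\alpha}\rceil,\tag{4.2}$$

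and let $\tau$ be uniform on $[-1,1]$, independently of everything else.

In case (i), fix a nonzero smooth $\psi$ with support in $(1/4,3/4)^d$, orthogonal to all polynomials of degree at most $d+1$. Put $\varphi=\partial\psi$, and normalize so that $|\psi|,|\varphi|\le1$. Choose $b_0\in(0,1/4)$ such that

$$\int_{\mathbb R^d}\varphi(z)\varphi(z+b)\,\mathrm dz\ge c>0\qquad\text{for }b\in[0,b_0]^d.\tag{4.3}$$

Let $K$ be the power of two with $K^d\le h^{2-2\alpha}\log(1/h)<(2K)^d$, and put $L=1/(hK)$. Since $2\alpha-2<d$, the number $L$ is a large integer when $h$ is small. Take independent random signs $\lambda_c$, indexed by the $M=K^d$ classes $c$ of $\mathbb Z^d$ modulo $K$. Set

$$u(z)=U\sum_{j\in\mathbb Z^d}\lambda_{j\bmod K}\,\varphi(z/h-j),\qquad v(x)=\tau V\sum_{j\in\mathbb Z^d}\lambda_{j\bmod K}\,\psi(x/h-j).\tag{4.4}$$

Both functions have period $1/L$. Their signs stay aligned after translation by any $a$ in

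$$A_k=L^{-1}\mathbb Z^d+[0,b_0h]^d.$$

In case (ii), let $\omega$ be uniform on $\{1/h,\dots,2/h-1\}$, and set

$$u(z)=U\cos(2\pi\omega z_1),\qquad v(x)=\tau U\sin(2\pi\omega x_1),\qquad A_k=\mathbb R^d.\tag{4.5}$$

In both cases $|u_k|,|v_k|\le\kappa_kh_k$, and the gradients are bounded by $C\kappa_k$. Interpolation between integer orders shows that the periodic $H^\alpha$ norm of $v_k$ is at most $C\kappa_k$. So every realization of $(p,m)$ has the required properties.

Let $\delta^{(k)}(a)$ be the value of (4.1) when both series stop at level $k$. We choose the scales successively. By Lemma 5, if $h_k$ is small enough, the following holds for a sample of size $N_k$ from the model stopped at level $k$. Conditionally on the earlier levels, and for every $a\in A_k$, there is a variable $G_k$, independent of $\tau$, with

$$\big|\sqrt{N_k}\big(\delta^{(k)}(a)-\delta^{(k-1)}(a)\big)-\tau G_k\big|\le2.\tag{4.6}$$

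Moreover, the joint law of $\tau$, $G_k$ and the sample is within $\kappa_k$, in total variation, of a law under which $\tau$ is uniform and independent of the other two.

We also take the scales so small that $N_k\sum_{l>k}h_l\le\kappa_k$ for every $k$. The levels after $k$ then change the law of the sample by at most $C\kappa_k$ in total variation. Integration by parts in (4.1) gives $|\delta_1(a)-\delta^{(k)}(a)|\le C\sum_{l>k}h_l\le C/N_k$.

Now draw $a$ from a probability measure $\nu$, independently of $(p,m)$.

In case (i), Lemma 6 allows us to take $\nu$ concentrated on $\bigcap_kA_k$ and satisfying (3.4) for every $0<t<d+2-2\alpha$. Lemma 5 gives $G_k\ge c/\kappa_k$.

In case (ii), let $\nu$ have a positive density that is constant on each unit lattice cube. Then $\omega a_1$ is uniform modulo one. Lemma 5 gives $|G_k|\ge\kappa_k^{-1}|\cos(2\pi\omega a_1)|-1$.

In either case $\Pr(|G_k|\le\kappa_k^{-1/2})\le C\kappa_k^{1/2}$. Consider the event

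$$F_k=\big\{\sqrt{N_k}\,|T_{N_k}-\delta_1(a)|\le\kappa_k^{-1/4}\big\}.$$

By (4.6), on $F_k$ the product $\tau G_k$ is within $C\kappa_k^{-1/4}$ of $\sqrt{N_k}(T_{N_k}-\delta^{(k-1)}(a))$. The latter is a function of the sample, the earlier levels and $a$. If $|G_k|>\kappa_k^{-1/2}$, this confines $\tau$ to an interval of length $C\kappa_k^{1/4}$. Under the comparison law, $\tau$ is uniform and independent of that interval. Therefore

$$\Pr(F_k)\le C\kappa_k+C\kappa_k^{1/2}+C\kappa_k^{1/4},$$

where the probability is over $(p,m)$, $a$ and the sample.

These bounds are summable. By Fubini's theorem there is one realization of $(p,m)$ for which $\sum_k\Pr(F_k\,|\,p,m,a)<\infty$ for $\nu$-almost every $a$. At each such $a$, (2.9) holds. In case (i), a Borel set of full $\nu$-measure has dimension at least $d+2-2\alpha$, by (3.4) and the mass distribution principle. In case (ii), $\nu$ is equivalent to Lebesgue measure. This proves Theorem 2.

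## Appendix

In Lemmas 1–3, $P$ denotes expectation over $Z$, or over $(Z,D)$ in the setting of Theorem 3, and $P_n$ the sample mean. When $P$ is applied to a function with random coefficients, these are held fixed. For continuously differentiable $g$, integration by parts gives

$$P(sg)=P(\partial g).\tag{A.1}$$

In the setting of Theorem 3 the corresponding identity is $P(sg)=Pg$, and $Ps^q=\mathrm E\,\pi(Z)^{1-q}<\infty$.

**Lemma 1.** *Let $R\ge1$, and let $\mathcal G$ be a union of at most $n^c$ families $\{g_\xi:|\xi|\le R\}$. Suppose that $|g_\xi|\le F$ and $|g_\xi-g_{\xi'}|\le n^cF|\xi-\xi'|$ on the support of $P$. Then*

$$\mathrm E\sup_{g\in\mathcal G}|(P_n-P)g|\le C\big(PF^2\log(nR)/n\big)^{1/2}.$$

*Proof.* Restricting $\xi$ to a net of mesh $n^{-c-1}$ changes the supremum by at most $(P_nF+PF)/n$. The logarithm of the number of remaining functions is at most $C\log(nR)$. Symmetrize with random signs. Given the sample, the real and imaginary parts of each symmetrized mean are subgaussian with variance factor $P_nF^2/n$. The bound for the maximum of finitely many subgaussian variables and Jensen's inequality finish the proof.

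**Lemma 2.** *Under the assumptions of Theorem 1 or Theorem 3, there are admissible weights $w^\circ$ with $\mathcal C_n(w^\circ)\to Ps^2$ in probability.*

*Proof.* Consider Theorem 1 first. Let $r=n^{-1/(8d+8)}$. Take a smooth, nonnegative, compactly supported $\chi$ whose integer translates sum to one, and put $\chi_l(z)=\chi(z/r-l)$ for $l\in\mathbb Z^d$. At most $Cr^{-d}$ of the numbers $\mu_l=P\chi_l$ are positive.

All sums below run over those $l$ with $\mu_l\ge r^{d+1}$. The remainder $\chi_*=1-\sum\chi_l$ satisfies $0\le\chi_*\le1$ and $P\chi_*\le Cr$. Define

$$\eta_l=(P_n-P)(s\chi_l),\qquad\zeta_l=(P_n-P)\chi_l,$$

$$\rho=\sum\mu_l^{-1}\big[\eta_l\chi_l-\zeta_l(s\chi_l-\partial\chi_l)\big],\qquad w_i^\circ=s(Z_i)-\rho(Z_i).$$

Each $\eta_l$ and $\zeta_l$ has variance at most $C/n$, so

$$\Theta=r^{-d-2}\sum(|\eta_l|+|\zeta_l|)=\mathrm O_p(r^{-2d-2}n^{-1/2})=\mathrm O_p(n^{-1/4}).$$

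Since $|\rho|\le C\Theta(1+|s|)$, we have $\|w^\circ\|_n^2\to Ps^2$ in probability.

Write $\partial e_\xi=\iota_\xi e_\xi$, where the constant $\iota_\xi$ has modulus at most $|\xi|$. Let $\bar e_l=P(\chi_le_\xi)/\mu_l$. Applying (A.1) to $\chi_le_\xi$ gives

$$P(\rho e_\xi)=\sum(\eta_l-\iota_\xi\zeta_l)\bar e_l=(P_n-P)\Big[(s-\iota_\xi)\sum\chi_l\bar e_l\Big].$$

Applying it to $e_\xi$ gives $P[(s-\iota_\xi)e_\xi]=0$. Hence

$$\Phi_{w^\circ}(\xi)=(P_n-P)g_\xi-(P_n-P)(\rho e_\xi),\qquad g_\xi=(s-\iota_\xi)\Big(e_\xi-\sum\chi_l\bar e_l\Big).\tag{A.2}$$

The number $\bar e_l$ is an average of $e_\xi$ over the support of $\chi_l$. Thus

$$\Big|e_\xi-\sum\chi_l\bar e_l\Big|\le C\min(1,r|\xi|)+\chi_*.$$

By (A4), $r\le1/\Lambda_n$, and so

$$\frac{|g_\xi|}{\langle\xi\rangle\min(1,\langle\xi\rangle/\Lambda_n)}\le F=C(1+|s|)(1+\Lambda_n\chi_*).$$

Hölder's inequality and (A4) give $PF^2\le C(1+\Lambda_n^2r^{1-2/q})\le C$. The normalized functions satisfy the Lipschitz condition of Lemma 1, because $Z$ is bounded. Therefore the first term of (A.2), divided by $\Delta_n(\xi)$, is $\mathrm O_p((\log n)^{-1/2})$ uniformly in $|\xi|\le\sqrt n$.

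For the second term, apply Lemma 1 to the functions $r\chi_le_\xi$ and $r(s\chi_l-\partial\chi_l)e_\xi$, with envelope $C(1+|s|)$. This bounds the term uniformly by $\Theta\cdot\mathrm O_p((\log n/n)^{1/2})$. After division by $\Delta_n(\xi)$ it is $\mathrm O_p(\Lambda_nn^{-1/4})=\mathrm o_p(1)$. So the supremum in $\mathcal C_n(w^\circ)$ tends to zero.

For Theorem 3, take $\iota_\xi=1$ and $\rho=s\sum\mu_l^{-1}(\eta_l-\zeta_l)\chi_l$. Then $w^\circ=s-\rho$ vanishes when $D=0$, and (A.2) holds again. The function $F$ now bounds $|g_\xi|/\min(1,\langle\xi\rangle/\Lambda_n)$. For the second term use the functions $rs\chi_le_\xi$. Lemma 1 with $R=R_n$ gives the orders $(\log n)^{-1/4}$ and $\Lambda_nn^{-1/4}$ for the two normalized terms, and both tend to zero.

**Lemma 3.** *Let $\Omega_n=\{\mathcal C_n(\hat w)\le Ps^2+1\}$. Under the assumptions of Theorem 1, $\Pr(\Omega_n)\to1$, $\|\hat w-s\|_n\to0$ in probability, and (3.1) holds. Under those of Theorem 3 the same is true, with $\langle\xi\rangle^{2\gamma}$ in place of $\langle\xi\rangle^{2+2\gamma}$ and $C$ depending on $\gamma$.*

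*Proof.* By Lemma 2, $\mathcal C_n(\hat w)\le Ps^2+\mathrm o_p(1)$, so $\Pr(\Omega_n)\to1$.

In the setting of Theorem 1, on $\Omega_n$ we have $|\Phi_{\hat w}(\xi)|\le C\Delta_n(\xi)$ for $|\xi|\le\sqrt n$. Since $\min(1,x)\le x^\gamma$, this gives (3.1) in that range. For $|\xi|>\sqrt n$, (A.1) yields

$$|\Phi_{\hat w}(\xi)|\le\|\hat w\|_n+P|s|+|\xi|\,|(P_n-P)e_\xi|.$$

The left side of (3.1) is then at most $C(n+|\xi|^2)\le C|\xi|^2$. This suffices because $\langle\xi\rangle\ge\Lambda_n$.

Next let $g$ be smooth with compact support. On $\Omega_n$, $|\Phi_{\hat w}(\xi)|\le C\langle\xi\rangle$ for all $\xi$, and $|\Phi_{\hat w}(\xi)|\le C\langle\xi\rangle n^{-1/2}\log n$ for $|\xi|\le\sqrt n$. As $\mathcal Fg$ decreases rapidly, Fourier inversion gives

$$\frac1n\sum_i\hat w_ig(Z_i)=P_n\partial g+\mathrm o_p(1)=P(sg)+\mathrm o_p(1).$$

Together with $\|\hat w\|_n^2\le Ps^2+\mathrm o_p(1)$, this yields

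$$\|\hat w-g\|_n^2\le P(s-g)^2+\mathrm o_p(1).$$

Such functions $g$ are dense in $L_2(P)$, so $\|\hat w-s\|_n\to0$ in probability.

For Theorem 3, the range $|\xi|\le R_n$ is again covered by the criterion. Beyond it, on $\Omega_n$,

$$n|\Phi_{\hat w}(\xi)|^2\le Cn\le C_\gamma(\langle\xi\rangle/\Lambda_n)^{2\gamma},$$

because $R_n$ grows faster than any power of $n$. The preceding argument gives $\|\hat w-Dg\|_n^2\le P(s-Dg)^2+\mathrm o_p(1)$. The right side can be made arbitrarily small, since $1/\pi\in L_2(\pi f)$.

**Lemma 4.** *Let $\nu$ satisfy (3.4). If $g\in L_2(\mathbb R^d)$ is continuous and $\mathcal Fg$ vanishes for $|\xi|>2^{j+1}$, then*

$$\int|g|^2\,\mathrm d\nu\le C2^{j(d-t)}\int|g(x)|^2\,\mathrm dx.$$

*Proof.* There is a fixed Schwartz function $\Psi$ such that $g=g*\Psi_j$, where $\Psi_j(x)=2^{jd}\Psi(2^jx)$. By Cauchy–Schwarz, $|g|^2\le C|g|^2*|\Psi_j|$. Summing (3.4) over dyadic shells around $x$ gives $\int|\Psi_j(a-x)|\,\mathrm d\nu(a)\le C2^{j(d-t)}$. Fubini's theorem completes the proof.

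**Lemma 5.** *In the construction of section 4, fix $k$ and the scales $h_1,\dots,h_{k-1}$. Stop both series at level $k$, condition on the earlier levels, and let $a\in A_k$. For small $h$ there is a variable $G$, independent of $\tau$, which satisfies (4.6) and*

$$G\ge c/\kappa\ \text{ in case (i)},\qquad|G|\ge\kappa^{-1}|\cos(2\pi\omega a_1)|-1\ \text{ in case (ii)}.$$

*As $h\to0$, the joint law of $\tau$, $G$ and a sample of size $N$ is within $\mathrm o(1)$, in total variation, of a law under which $\tau$ is uniform and independent of the other two. These statements are uniform in $a$ and in the earlier levels.*

*Proof.* Let $p_-$ and $m_-$ be the functions built from the earlier levels. Their derivatives of each order are bounded independently of $h$. Apart from $c$, constants in this proof may depend on $k$ and on the earlier scales. The functions $m_-$ and $v$ are always evaluated at $z+a$. By (4.1),

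$$\delta^{(k)}(a)-\delta^{(k-1)}(a)=\int u\,\partial v+\int p_-\partial v+\int u\,\partial m_-.\tag{A.3}$$

The last two integrals are $\mathrm O(h^{d+2})=\mathrm o(N^{-1/2})$. In case (i) this follows from the vanishing moments of $\varphi$, and in case (ii) from the decay of Fourier coefficients of smooth functions.

We also need an identity for a response in $\{-1,1\}$. Let $\ell$ and $\tilde\ell$ be the likelihood ratios of the means $m_-+v$ and $m_-+\tilde v$ with respect to the mean $m_-$. Under the mean $m_-$,

$$\mathrm E(\ell\tilde\ell\,|\,Z)=1+\frac{v\tilde v}{1-m_-^2}.\tag{A.4}$$

*Case (i).* Modulo $1/L$, write $a=hb$ with $b\in[0,b_0]^d$. On each cell $h(j+[0,1)^d)$, both $u(z)$ and $v(z+a)$ involve only the sign $\lambda_{j\bmod K}$. Hence $\sqrt N\int u\,\partial v=\tau G$, where

$$G=\sqrt N\,UVh^{-1}\int_{\mathbb R^d}\varphi(z)\varphi(z+b)\,\mathrm dz\ge c/\kappa$$

by (4.2) and (4.3). This $G$ is nonrandom, and (4.6) follows from (A.3).

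For the comparison law, keep the mixture distribution of the regressors, which does not involve $\tau$, and give the responses the mean $m_-$. The likelihood of $Z_1,\dots,Z_N$ factorizes over the classes $c$. Given the regressors, the signs are therefore independent, with means

$$\bar\lambda_c=\tanh\Big(\frac12\sum_{i=1}^N\log\frac{p_-+U\varphi_c}{p_--U\varphi_c}(Z_i)\Big).$$

Here $\varphi_c$ is the sum of the bumps $\varphi(z/h-j)$ in class $c$. It has integral zero, and its support has measure at most $1/M$. Given the signs, each logarithm thus has mean $\mathrm O(U^2/M)$ and second moment $\mathrm O(U^2/M)$. Since $|\tanh x|\le\min(1,|x|)$,

$$\mathrm E\bar\lambda_c^2\le CNU^2/M.\tag{A.5}$$

Let $S_c$ be the sum of $v^2/(1-m_-^2)$ over the observations in cells of class $c$. It does not depend on the signs. Let $\chi^2$ be the divergence of the true law of the responses from the comparison law, given $\tau$ and the regressors. Take two independent draws $\lambda,\tilde\lambda$ from the conditional law of the signs. By (A.4),

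$$\begin{aligned}1+\chi^2&\le\mathrm E_{\lambda,\tilde\lambda}\exp\Big(\sum_c\lambda_c\tilde\lambda_cS_c\Big)=\prod_c\big(\cosh S_c+\bar\lambda_c^2\sinh S_c\big)\\&\le\exp\Big(\sum_c\big(S_c^2/2+\bar\lambda_c^2S_c\big)\Big).\end{aligned}\tag{A.6}$$

The ratio $N/M$ has order $h^{-2}/\log(1/h)$. By the binomial tail bound and a union bound, with probability tending to one every class contains at most $3N/M$ observations. On this event $S_c\le CNV^2/M$. By (A.5) and $V\le U$, the last exponent in (A.6), restricted to this event, has expectation at most

$$CN^2U^2V^2/M\le Ch^{2-2\alpha}/M\le C/\log(1/h).$$

Thus $\chi^2\to0$ in probability, uniformly in $\tau$. The total variation distance is at most $\mathrm E\min(1,\sqrt{\chi^2})$, which tends to zero.

*Case (ii).* Now $\int u\,\partial v=\tau\pi\omega U^2\cos(2\pi\omega a_1)$. Put

$$G=\big\lfloor\sqrt N\,\pi\omega U^2\cos(2\pi\omega a_1)\big\rfloor.$$

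Then (4.6) and the lower bound on $|G|$ hold, and $G$ takes at most $C/\kappa$ values.

Let $\mathrm E_-$ denote expectation for a sample from $(p_-,m_-)$. For fixed $\tau$, let $\mathcal L_\omega$ be the likelihood ratio of the sample with respect to that law. By (A.4), $\mathrm E_-\mathcal L_\omega\mathcal L_{\tilde\omega}=(1+\Gamma)^N$, where

$$\Gamma=\int\frac{u\tilde u}{p_-}+\int\frac{(p_-+u)(p_-+\tilde u)}{p_-(1-m_-^2)}\,v\tilde v.$$

The products $u\tilde u$ and $v\tilde v$ contain only the frequencies $\omega\pm\tilde\omega$. Integration by parts gives

$$|\Gamma|\le CU^2\big((1+|\omega-\tilde\omega|)^{-1}+U\big).$$

Here $NU^2\le2\kappa^{-4}$. For independent $\omega$ and $\tilde\omega$, the variable $N\Gamma$ is therefore bounded and tends to zero in probability. For any set $S$ of frequencies, Cauchy–Schwarz yields

$$\mathrm E_-\big|\mathrm E_\omega\,1_S(\omega)(\mathcal L_\omega-1)\big|\le\big(\mathrm E_{\omega,\tilde\omega}|(1+\Gamma)^N-1|\big)^{1/2}\to0.$$

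Sum this over the at most $C/\kappa$ level sets of $G$. Uniformly in $\tau$, the joint law of $G$ and the sample approaches the product of the law of $G$ and the sampling law under $(p_-,m_-)$. That product does not depend on $\tau$, which proves the lemma.

**Lemma 6.** *In case (i), if each $h_k$ is small enough given the earlier scales, there is a probability measure $\nu$ on $\bigcap_kA_k$ that satisfies (3.4) for every $0<t<d+2-2\alpha$.*

*Proof.* We construct a measure on the line and take its $d$-fold product. Put $d_0=1-(2\alpha-2)/d$, $r_0=1$ and $r_k=b_0h_k$. Start from $[0,1]$ with mass $\mu_0=1$. Inside each interval kept at stage $k-1$, keep $\lceil r_{k-1}L_k/2\rceil$ intervals of the form $[i/L_k,i/L_k+r_k]$, and divide the mass equally among them. This is possible when $h_k$ is small. Each new interval has mass

$$\mu_k\le\frac{2\mu_{k-1}}{r_{k-1}L_k}.$$

Since $\log L_k/\log(1/h_k)\to d_0$ as $h_k\to0$, we can arrange that $\mu_k\le r_k^{d_0-1/k}$. For each $t'\in(0,d_0)$ we then have $\mu_k\le Cr_k^{t'}$ for all $k$.

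An interval of length $r\in[r_k,r_{k-1})$ meets at most $rL_k+2$ intervals of stage $k$. Its mass under the limit measure is at most

$$2\mu_{k-1}r/r_{k-1}+2\mu_k\le4Cr^{t'}.$$

The product measure is concentrated on $\bigcap_kA_k$ and satisfies (3.4) with $t=dt'$. As $dd_0=d+2-2\alpha$, the lemma follows.
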